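# Robust failure of support identification for the Dong–Li splitting method in rare feature selection

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this article, we ask whether the splitting method of Dong and Li eventually selects the right features in the tree-structured least squares model to which they apply it. We show that it need not, even for generic data. Take any tree with $m\ge2$ leaves and almost any design with more than $m$ rows, scaled up by a sufficiently large factor. We construct an open set of data, around this design and a suitable response, on which the unique solution selects no feature and has a strictly complementary multiplier. On this set, with the published parameter rule and the zero starting point, every sufficiently late thresholded iterate gives the $m$ features pairwise distinct nonzero coefficients. We also bound the linear rate on these instances from both sides. Conversely, when the centered design has full column rank, the two thresholding steps of the method jointly identify the correct model for almost every response.

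**Keywords:** monotone inclusion; splitting method; feature selection; support identification; lower bound

**Mathematics Subject Classification:** 65K05, 90C25, 90C31, 62J07

## 1. Introduction

Fix a rooted tree with $m\ge2$ leaves and nodes $1,\dots,r$, where $r$ is the root. Define $H\in\{0,1\}^{m\times r}$ by $H_{ji}=1$ if node $i$ lies on the path from leaf $j$ to the root, endpoints included. For a design $X\in\mathbb R^{n\times m}$ and a response $y\in\mathbb R^n$, consider the rare feature selection problem of Yan and Bien [1],

$$\min_{b\in\mathbb R,\ x\in\mathbb R^r}\ \frac1{2n}\|b\mathbf 1+XHx-y\|^2+f(x)+h(Hx),\tag{1.1}$$

where

$$f(x)=\lambda_1\sum_{i\ne r}|x_i|,\qquad h(z)=\lambda_2\|z\|_1,\qquad \lambda_1,\lambda_2>0.$$

The vector $Hx$ contains the regression coefficients. The penalty $f$ merges related features, and $h$ discards features.

Johnstone and Eckstein [2] solved (1.1) by projective splitting. Dong and Li [3] applied to it a new method for three-operator inclusions. They proved convergence of the method and of one variant, reported that the method gave the sparsest output in their comparison, and left its rate open. For feature selection, the natural improvement of their theorems would be *finite identification*: the output $\bar x^k$ of the thresholding step should eventually have the sparsity pattern of a solution.

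For related splitting methods, finite identification holds when the limit of the iteration is strictly complementary [4, 5]. Without this assumption, one can still identify the nondegenerate coordinates [6–8]. For linear programs, the basis of the primal–dual hybrid gradient method even stabilizes without it [9]. Degenerate limits have been observed in computations [7, 8], and there are simple examples in which a spurious coordinate persists, such as [10, Example 5.3]. In that example the problem itself is degenerate, and a small change of the data removes the difficulty. Since nondegeneracy is a generic property [11], one might expect identification for almost all data.

We show that this expectation is false for both convergent algorithms of [3]. Theorem 1 applies to every tree and almost every design with $n>m$, once the design is multiplied by a large factor $s$. It uses the parameter rule and the starting point of the experiments in [3]. On an open set of data it gives the following.

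- The unique solution has $x^*=0$, and a strictly complementary multiplier exists.
- For all large $k$, the vector $H\bar x^k$ has $m$ distinct nonzero entries. No feature is discarded and no two are merged.
- For a fixed resolvent parameter, reducing these coefficients by a constant factor takes, asymptotically, on the order of $s^4$ iterations.

The cause is the overlap of the two penalties, which makes the multiplier nonunique. The iteration approaches a vertex of the multiplier set from outside and never reaches it. To our knowledge, no such failure on an open set of nondegenerate problems has been proved before for these methods.

The main difficulty in the proof is the adaptive step size, which need not make the iteration nonexpansive. We therefore apply the usual separating inequality at a moving point that is not a solution. The division into slow and fast variables is borrowed from singular perturbation theory [12], and the cross term in our Lyapunov function is the standard device of hypocoercivity [13].

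Section 2 collects facts about the tree penalty, and Section 3 recalls the methods. Section 4 proves the lower bound. Section 5 gives a form of generic identification that does hold, and Section 6 discusses the limits of the results.

## 2. Preliminaries

In this section, we fix notation and prove three auxiliary lemmas. Norms without a subscript are Euclidean or spectral. Let $\tilde X$ and $\tilde y$ be obtained from $X$ and $y$ by subtracting column means, and put

$$\Sigma=\tilde X^T\tilde X/n,\qquad \eta=\tilde X^Ty/n.$$

**Definition 1.** For $x\in\mathbb R^r$, let $\mathcal S(x)=\{i:x_i\neq0\}\cup\{r\}$. Assign each leaf to the first node of $\mathcal S(x)$ on its path to the root. The nonempty classes of leaves are the *groups* of $x$.

**Lemma 1.** *The columns $H_i$, $i\in\mathcal S(x)$, span the space of vectors that are constant on each group of $x$. If $Hx$ has distinct entries, these columns span $\mathbb R^m$, and $x$ has at least $m-1$ nonzero penalized coordinates.*

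*Proof.* Two leaves in one group have the same nodes of $\mathcal S(x)$ on their paths, so each of these columns is constant on groups. Conversely, the indicator of the class assigned to $i$ is $H_i$ minus the columns of the topmost nodes of $\mathcal S(x)$ strictly below $i$. If $Hx$ has distinct entries, every group is a singleton. □

**Definition 2.** A design is *regular* if $\Sigma$ is positive definite, its largest eigenvalue is simple, and the corresponding eigenvector has distinct nonzero entries.

**Lemma 2.** *If $n>m$, the regular designs form an open set of full measure.*

*Proof.* Openness follows from the continuity of simple eigenvectors. Consider $\det\Sigma$ and the determinants $\det(q,\Sigma q,\dots,\Sigma^{m-1}q)$, where $q$ is a coordinate vector or the difference of two distinct coordinate vectors. These are nonzero polynomials in $X$, because every positive definite $\Sigma$ occurs when $n>m$. Where none vanishes, the eigenvalues are positive and simple, and no eigenvector is orthogonal to any such $q$. □

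We use Hoffman's bound [14]: for matrices $A,B$, there is $C$ depending only on $A,B$ such that

$$\operatorname{dist}\big(x,\{x':Ax'=a,\ Bx'\le b\}\big)\le C\big(\|Ax-a\|+\|(Bx-b)_+\|\big)$$

whenever the set is nonempty. Let $G=\{g\in\mathbb R^m:H^Tg\in\partial f(0)\}$. This is a polytope, since the leaf columns of $H$ give $\|g\|_\infty\le\lambda_1$.

**Lemma 3.** *Let $a_0$ be a unit vector with distinct nonzero entries. There are $g\in G$, $\rho\in(0,1/4)$ and $C>0$ with the following properties. Put*

$$\mathcal K=\big\{\xi\ne0:\ \|\xi/\|\xi\|-a_0\|\le4\rho\big\},$$
$$\sigma(x)=f(x)-\langle g,Hx\rangle\ge0,\qquad \mathcal X(\xi)=\{x:Hx=\xi,\ \sigma(x)=0\}.$$

*Every $\xi\in\mathcal K$ has distinct nonzero entries, and $\mathcal X(\xi)\neq\emptyset$. For such $\xi$ and all $x^\circ\in\mathcal X(\xi)$, $x\in\mathbb R^r$, $q\in\mathbb R^m$ and $\zeta\in\partial f(0)$, we have $\|x^\circ\|\le C\|\xi\|$ and*

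$$\operatorname{dist}(x,\mathcal X(\xi))\le C\big(\|Hx-\xi\|+\sigma(x)\big),\tag{2.1}$$
$$\|q-g\|\le C\big(\|H^Tq-\zeta\|+\langle H^Tg-\zeta,x^\circ\rangle/\|\xi\|\big).\tag{2.2}$$

*Proof.* Linear programming duality gives

$$\min\{f(x):Hx=\xi\}=\max_{g'\in G}\langle g',\xi\rangle.$$

Let $x$ be a minimizer for $\xi=a_0$. Complementary slackness determines $(H^Tg)_i$, $i\in\mathcal S(x)$, for every maximizer $g$. By Lemma 1, the maximizer $g$ is unique.

Checking the vertices and using convexity, we find $c>0$ with $\langle g-g',a_0\rangle\ge2c\|g-g'\|$ for all $g'\in G$. For small $\rho$, every $\xi\in\mathcal K$ has distinct nonzero entries and satisfies

$$\langle g-g',\xi\rangle\ge c\|\xi\|\|g-g'\|\qquad(g'\in G).$$

Thus $g$ remains a maximizer, and $\mathcal X(\xi)\ne\emptyset$. The equations $f(x^\circ)=\langle g,\xi\rangle$ and $Hx^\circ=\xi$ bound the penalized coordinates and then the root coordinate by a multiple of $\|\xi\|$.

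Since $\sigma$ is a maximum of finitely many linear functions, (2.1) is Hoffman's bound. The same bound provides $g'\in G$ with $\|q-g'\|\le C\|H^Tq-\zeta\|$. Then

$$c\|\xi\|\|g-g'\|\le\langle H^Tg-\zeta,x^\circ\rangle+\|\zeta-H^Tg'\|\|x^\circ\|,$$

and (2.2) follows by the triangle inequality. □

## 3. The methods

In this section, we specialize Algorithms 1 and 2 of [3] to (1.1) and extract the properties that we need.

For $w=(b,x,p,z,u,v)$, define the monotone operator

$$T(w)=\begin{pmatrix}\mathbf 1^Tu\\ \partial f(x)+H^T(X^Tu+v)\\ p/n-u\\ \partial h(z)-v\\ p+y-b\mathbf 1-XHx\\ z-Hx\end{pmatrix}.$$

Its zeros are the primal–dual solutions of (1.1). Apart from $\partial f$, $p/n$, $\partial h$ and the constant $y$, it is linear and skew-symmetric. The blocks $p,z$ are called $x_2,x_3$ in [3]. We omit the coordinates of $z,v$ that correspond there to a zero row.

Put $R=(\mathbf 1,XH)$ and $L=\|R\|^2+\|H\|^2$. The parameter rule of [3, Section 7] gives all primal blocks one parameter $\alpha>0$ and sets

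$$\beta=\frac{(1+\varepsilon)(L+1)}{4\alpha},\qquad \beta'=\frac{(1+\varepsilon)L}{4\alpha},\qquad\varepsilon>0.\tag{3.1}$$

The experiments on (1.1) use $\alpha=10$, $\varepsilon=10^{-9}$, relaxation $0.9$ and $w^0=0$. We suppress the iteration index, write $\Delta=w-\bar w$, and denote blocks by subscripts.

**Algorithm 1.** Given $w$, compute

$$\begin{aligned}
\bar u&=u-(p+y-b\mathbf 1-XHx)/\beta,&\bar v&=v-(z-Hx)/\beta,\\
\bar b&=b-\mathbf 1^T\bar u/\alpha,&\bar x&=\operatorname{prox}_{f/\alpha}\big(x-H^T(X^T\bar u+\bar v)/\alpha\big),\\
\bar p&=(\alpha p+\bar u)/(\alpha+1/n),&\bar z&=\operatorname{prox}_{h/\alpha}(z+\bar v/\alpha).
\end{aligned}$$

Put $d_j=\alpha\Delta_j$ for $j\in\{b,x,p,z\}$, and

$$d_u=\bar p+y-\bar b\mathbf 1-XH\bar x,\qquad d_v=\bar z-H\bar x.$$

Stop if $d=0$. Otherwise choose any $\theta\in[\underline\theta,\bar\theta]\subset(0,2)$ and set

$$\phi=\langle d,\Delta\rangle,\qquad\gamma=\theta\phi/\|d\|^2,\qquad w^+=w-\gamma d.\tag{3.2}$$

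**Algorithm 2.** Compute $\bar u,\bar b,\bar p$ as above, and compute $\bar x$ with $v$ in place of $\bar v$. Let $\bar v$ be the projection of $v+H\bar x/\beta'$ onto $[-\lambda_2,\lambda_2]^m$. Apply (3.2) with $d_b,d_p,d_u$ as above and

$$d_x=\alpha\Delta_x-H^T\Delta_v,\qquad d_v=\beta'\Delta_v.$$

This algorithm stores no $z$. For uniform notation, we set $z=0$, $d_z=0$ and $\bar z=H\bar x+\beta'\Delta_v$. Thus $\bar z$ is the soft thresholding of $H\bar x+\beta'v$ at level $\beta'\lambda_2$.

**Lemma 4.** *In both algorithms, $d\in T(\bar w)$. There is $\kappa$ depending only on $\varepsilon$ such that*

$$\begin{aligned}\alpha\|\Delta_j\|^2+\|d_j\|^2/\alpha&\le\kappa\phi\qquad(j=b,x,p),\\ \beta\|\Delta_j\|^2+\|d_j\|^2/\beta&\le\kappa\phi\qquad(j=u,v).\end{aligned}\tag{3.3}$$

*If $z=0$ and $\|\bar v\|_\infty<\lambda_2$, then $\bar z=d_z=0$.*

*Proof.* The first and last assertions follow from the optimality conditions of the proximal steps.

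Write $\Delta'=(\Delta_b,\Delta_x)$. In Algorithm 1, $d_u=\beta\Delta_u+R\Delta'-\Delta_p$ and $d_v=\beta\Delta_v+H\Delta_x-\Delta_z$. Hence

$$\phi=A+B+\langle R\Delta'-\Delta_p,\Delta_u\rangle+\langle H\Delta_x-\Delta_z,\Delta_v\rangle,$$

where $A=\alpha\|(\Delta',\Delta_p,\Delta_z)\|^2$ and $B=\beta\|(\Delta_u,\Delta_v)\|^2$. The inequality $\|q-q'\|^2/(L+1)\le\|q\|^2/L+\|q'\|^2$ gives

$$\|R\Delta'-\Delta_p\|^2/\beta+\|H\Delta_x-\Delta_z\|^2/\beta\le4A/(1+\varepsilon).$$

By Cauchy–Schwarz, $\phi\ge(1-(1+\varepsilon)^{-1/2})(A+B)$.

For Algorithm 2, omit $\Delta_z$, give $\Delta_v$ the weight $\beta'\in[\beta/2,\beta]$, and reverse the sign of the last inner product. The last display holds with $\|H\Delta_x\|^2/\beta'$ as its second term, so the same lower bound follows. Finally, $L+1\le4\alpha\beta$ bounds each left side of (3.3) by an absolute multiple of $A+B$. □

## 4. Failure of support identification

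In this section, we prove the main result. Replacing $(X,y)$ by $(sX,y/s)$ changes only the units in (1.1): a solution $(b,x)$ becomes $(b/s,x/s^2)$.

**Theorem 1.** *Fix a tree with $m\ge2$ leaves, $\lambda_1,\lambda_2>0$, and a regular design $X_0$. Fix also $\varepsilon,\alpha_0>0$ and $0<\underline\theta\le\bar\theta<2$. There are a response $y_0$, an open neighborhood $\mathcal N$ of $(X_0,y_0)$, and constants $\beta_0,c,C>0$ with the following property.*

*Let $s\ge1$ and $(X/s,sy)\in\mathcal N$. Let $\alpha\ge\alpha_0$, and suppose that (3.1) gives $\beta\ge\beta_0$. Run Algorithm 1 or 2 from $w^0=0$ with arbitrary $\theta_k\in[\underline\theta,\bar\theta]$. Then:*

*(i) Problem (1.1) has a unique solution. It has $x^*=0$ and admits a strictly complementary multiplier.*

*(ii) The algorithm never stops, and $\bar z^k=0$ for all $k$. For all large $k$, both $H\bar x^k$ and $Hx^k$ have $m$ distinct nonzero entries. In particular, $\bar x^k$ and $x^k$ then have at least $m-1$ nonzero penalized coordinates.*

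*(iii) The rate of convergence satisfies*

$$-\frac{C}{\beta s^2}\le\liminf_{k\to\infty}\frac{\log\|H\bar x^k\|}{k}\le\limsup_{k\to\infty}\frac{\log\|H\bar x^k\|}{k}\le-\frac{c}{\max\{\alpha,\beta\}s^2}.$$

For fixed $\alpha$, the condition $\beta\ge\beta_0$ holds for all large $s$, and both bounds in (iii) have order $s^{-4}$.

*Proof.* **Step 1: the data.** Apply Lemma 3 to a leading unit eigenvector $a_0$ of the matrix $\Sigma$ of $X_0$. The map $y\mapsto\eta$ is onto, so we can choose $y_0$ with $\eta=g+\lambda_2a_0/4$.

For nearby data, let $a$ be the leading unit eigenvector near $a_0$, and put

$$v^*=\eta-g,\qquad \tau(\xi)=\frac{\|\xi-\langle a,\xi\rangle a\|}{\langle a,\xi\rangle},$$

with $\tau(\xi)=\infty$ if $\langle a,\xi\rangle\le0$. Let $\mathcal N$ be a ball about $(X_0,y_0)$ on whose closure the design is regular and

$$\|a-a_0\|\le\rho,\qquad\lambda_2/5\le\|v^*\|\le\lambda_2/3,\qquad\tau(\Sigma^{-1}v^*)\le\rho/2.$$

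These conditions are unaffected by the change of units. They imply

$$\tau(\xi)\le\rho,\quad\|\xi'-\xi\|\le\rho\|\xi\|\quad\Longrightarrow\quad\xi'\in\mathcal K.\tag{4.1}$$

For small $t>0$, put $g'=(1-t)g$ and $v'=v^*+tg$. Then

$$g'+v'=\eta,\quad (H^Tg')_r=0,\quad |(H^Tg')_i|<\lambda_1\ \ (i\ne r),\quad\|v'\|_\infty<\lambda_2,$$

which is strict complementarity at $x=0$. After minimization in $b$, the objective exceeds its value at $x=0$ by

$$\tfrac12\langle Hx,\Sigma Hx\rangle+[f(x)-\langle g',Hx\rangle]+[h(Hx)-\langle v',Hx\rangle].$$

This is positive for $x\neq0$, which proves (i). Every zero of $T$ has $u=u^*:=-\tilde y/n$.

From now on, $c,C$ and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the quantities fixed in the theorem. They do not depend on $s$, $\alpha$, $k$ or the point of $\mathcal N$. We choose $\beta_0\ge1$ last. Put

$$S=\Sigma+I/n,\qquad X^\dagger=(\tilde X^T\tilde X)^{-1}\tilde X^T,$$

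so that $X^\dagger X=X^\dagger\tilde X=I$ and $X^\dagger\mathbf 1=0$. The singular values of $X$ and $\tilde X$ have order $s$, and the eigenvalues of $S$ have order $s^2$. Moreover,

$$\|X^\dagger\|+\|y\|\lesssim1/s,\qquad\alpha\beta\asymp s^2,\qquad1\lesssim\alpha,\beta\lesssim s^2.$$

In particular, taking $\beta_0$ large forces $s$ to be large.

**Step 2: a moving reference point.** Associate with $w$ the slow variable

$$\xi=S^{-1}\big(v^*-v+X^\dagger(u-u^*)\big).$$

When $\xi\in\mathcal K$, let $x^\circ$ be the point of $\mathcal X(\xi)$ nearest to $x$, and put

$$b^\circ=\mathbf 1^T(y-X\xi)/n,\quad p^\circ=\tilde X\xi-\tilde y,\quad z^\circ=0,\quad u^\circ=p^\circ/n,\quad v^\circ=v^*-\Sigma\xi.$$

Write $e=w-w^\circ$, $\bar e=\bar w-w^\circ$ and $E=\|(e_b,e_x,e_p,e_u)\|^2$. The definitions give

$$X^Tu^\circ+v^\circ=-g,\qquad e_v=X^\dagger e_u.\tag{4.2}$$

At $w^0=0$, we have $S\xi^0=v^*+O(s^{-2})$ and $\xi^0=\Sigma^{-1}v^*+O(s^{-4})$. Hence $\|\xi^0\|\asymp s^{-2}$, $\tau(\xi^0)\le\rho/2+O(s^{-2})$ and $E_0\lesssim s^{-2}$. Fix a constant $K\ge1$ with $E_0\le Ks^2\|\xi^0\|^2$. We shall prove that every iterate satisfies

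$$z=0,\qquad\tau(\xi)\le\rho,\qquad\|S\xi\|\le\lambda_2/2,\qquad E\le4Ks^2\|\xi\|^2.\tag{4.3}$$

This holds initially. In Steps 3–5, we analyze one iteration from a point satisfying (4.3).

**Step 3: first estimates.** Since $\|v^\circ\|\le5\lambda_2/6$ and $H^Tg\in\partial f(x^\circ)$, substitution gives

$$(0,0,0,0,0,-\xi)\in T(w^\circ).\tag{4.4}$$

Let $\zeta=d_x-H^T(X^T\bar u+\bar v)\in\partial f(\bar x)\subseteq\partial f(0)$, and define

$$D=\phi+\sigma(\bar x)+\langle H^Tg-\zeta,x^\circ\rangle+\|\bar e_p\|^2/n,\qquad J=\sum_{j\in\{b,x,p,u\}}\langle d_j,e_j\rangle.$$

All four terms of $D$ are nonnegative, and the middle two sum to $\langle\zeta-H^Tg,\bar e_x\rangle$. Subtract (4.4) from $d\in T(\bar w)$ and pair with $\bar e=e-\Delta$. The skew part cancels, the contribution of $\partial h$ is nonnegative, and $e_z=0$. We obtain

$$D\le J+\langle d_v+\xi,e_v\rangle-\langle\xi,\Delta_v\rangle.\tag{4.5}$$

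By (3.3), $\|d_j\|\lesssim s\sqrt D$ for $j\ne z$. By (4.2) and (4.3), $\|e_v\|\lesssim\sqrt E/s\lesssim\|\xi\|$. Thus (4.5) gives $D\lesssim s^2\|\xi\|\sqrt D+\|\xi\|^2$, and so

$$\sqrt D\lesssim s^2\|\xi\|\lesssim1.\tag{4.6}$$

It follows that

$$\|\bar v\|\le\|v^\circ\|+\|e_v\|+\|\Delta_v\|\le5\lambda_2/6+O(\beta^{-1/2})<\lambda_2.$$

Lemma 4 yields $\bar z=d_z=0$, and therefore $d_v=-H\bar x$.

If $d=0$, then $u=\bar u=u^*$ and $\Delta_v=0$. Hence $e_v=-\xi/n$, and (4.5) gives $D<0$. This is impossible, so the algorithm does not stop. From (3.3) we get $\|\Delta\|^2\lesssim\phi\le\|d\|\|\Delta\|$ and $\|d\|^2\lesssim\max\{\alpha,\beta\}\phi$. Consequently,

$$\|\Delta\|\lesssim\|d\|,\qquad1/\max\{\alpha,\beta\}\lesssim\gamma\lesssim1,\qquad\gamma\|d\|^2\le\bar\theta D.\tag{4.7}$$

Next, $d_u=\bar e_p-\bar e_b\mathbf 1-X(H\bar x-\xi)$. Applying $X^\dagger$ gives

$$H\bar x-\xi=X^\dagger(\bar e_p-d_u),\qquad\|H\bar x-\xi\|^2\lesssim\beta D/s^2\asymp D/\alpha.\tag{4.8}$$

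Since $S(\xi^+-\xi)=\gamma(d_v-X^\dagger d_u)$, this also gives

$$\xi^+=(I-\gamma S^{-1})\xi-\gamma S^{-1}X^\dagger\bar e_p.\tag{4.9}$$

In particular, by (4.6),

$$\|\xi^+-\xi\|\lesssim\gamma\big(\|\xi\|/s^2+\sqrt D/s^3\big)\lesssim\gamma\|\xi\|/s.\tag{4.10}$$

By (4.1), $\xi^+\in\mathcal K$, so the next reference point is defined.

Finally, (4.8) bounds the last two terms of (4.5) by $C\sqrt D(\sqrt E/s+\|\xi\|/\sqrt\beta)$. As $\bar\theta<2$, Young's inequality gives

$$2J-\bar\theta D\ge cD-C\big(E/s^2+\|\xi\|^2/\beta\big).\tag{4.11}$$

**Step 4: error bounds.** We have $e_p=\bar e_p+\Delta_p$ and $\|e_x\|\le\|\Delta_x\|+\operatorname{dist}(\bar x,\mathcal X(\xi))$. By (2.1), (4.8) and $\sigma(\bar x)\le D\lesssim\sqrt D$,

$$\|e_p\|^2+\|e_x\|^2\lesssim D.\tag{4.12}$$

Let $P$ be the orthogonal projector onto the range of $X$, and put $P^\perp=I-P$ and $U=\|Pe_u\|^2$. Apply (2.2) with $q=-(X^T\bar u+\bar v)$. Then $H^Tq-\zeta=-d_x$, and (4.2) gives

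$$\|X^T\bar e_u+\bar e_v\|\lesssim\sqrt{\alpha D}+D/\|\xi\|.$$

Using $s\sqrt U\lesssim\|X^Te_u\|$, (3.3) and (4.2), we deduce

$$\sqrt U\lesssim\sqrt{D/\beta}+\sqrt E/s^2+D/(s\|\xi\|).$$

Multiply by $\sqrt U$. Apply Young's inequality to the first two terms, and use $U\le E$ in the third. This yields

$$U\lesssim\frac D\beta+\frac E{s^4}+\frac{D\sqrt E}{s\|\xi\|}.\tag{4.13}$$

By (4.3), it follows that $U\lesssim W:=D+E/s^4$.

To control the remaining errors $e_b$ and $P^\perp e_u$, put $\omega=P^\perp\mathbf 1$. Since $(\mathbf 1,X)$ has full column rank, $c\le\|\omega\|^2\le n$. Define

$$\Psi(e)=\big\langle e_p+e_b\omega/(2n),\ P^\perp e_u\big\rangle.$$

The identities $d_p=\bar e_p/n-\bar e_u$ and $d_b=\mathbf 1^T\bar e_u$, together with the formula for $d_u$, give

$$d_p=-P^\perp e_u+O(\sqrt W),\quad d_b=\langle\omega,P^\perp e_u\rangle+O(\sqrt W),\quad P^\perp d_u=-e_b\omega+O(\sqrt D).\tag{4.14}$$

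Expand the quadratic form $\Psi$, and bound its term of order $\gamma^2$ by (4.7). With (4.12), (4.13) and $s$ large, we get

$$\begin{aligned}\Psi(e-\gamma d)-\Psi(e)&\ge\gamma\Big(\tfrac12\|P^\perp e_u\|^2+\tfrac{\|\omega\|^2}{2n}e_b^2-C\sqrt{EW}-CW\Big)\\&\ge\gamma(cE-CD).\end{aligned}\tag{4.15}$$

**Step 5: two Lyapunov inequalities.** First keep the reference point fixed, so that $e$ becomes $e-\gamma d$. By (4.7), the change in $E$ is at most $-\gamma(2J-\bar\theta D)$. Put $V=E-\nu\Psi$, where $\nu>0$ is a small constant. Then $E/2\le V\le2E$. By (4.11) and (4.15), for large $s$ the change in $V$ is at most

$$-c\gamma(D+E)+C\gamma\|\xi\|^2/\beta.$$

Also, (3.3) and (4.14) imply

$$|J-\langle Pd_u,e_u\rangle|\lesssim\sqrt{\alpha DE}+E.\tag{4.16}$$

By (4.7), (4.11) and (4.16), the change in $U$ is at most

$$-\gamma\big(2\langle Pd_u,e_u\rangle-\bar\theta D\big)\le-c\gamma D+C\gamma\big(\alpha E+\|\xi\|^2/\beta\big).$$

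Now move the reference point. By (4.10), $(b^\circ,p^\circ,u^\circ)$ moves by at most

$$\delta=C\gamma\big(\|\xi\|/s+\sqrt D/s^2\big).$$

By (2.1), after enlarging $C$, some point of $\mathcal X(\xi^+)$ lies within $\delta$ of $x^\circ$. Using instead the point nearest to $x^+$ can only decrease $V$, and it leaves $U$ unchanged. Before the move, the updated value of $E$ is $O(E+D)$ by (4.7). Thus the move adds at most $C(\delta\sqrt{E+D}+\delta^2)$ to $V$ and to $U$.

For any fixed $\iota>0$ and large $s$, this addition is at most $\gamma(\iota(E+D)+C_\iota\|\xi\|^2/\beta)$. Both estimates therefore survive the move, with new constants.

Let a hat denote division by $\|\xi\|^2$ at the same iterate. By (4.10), $\|\xi\|^2/\|\xi^+\|^2\le1+C\gamma/s$. For large $s$ we conclude that

$$\hat V^+\le(1-c\gamma)\hat V-c\gamma\hat D+C\gamma/\beta,\tag{4.17}$$
$$\hat U^+\le\hat U-c\gamma\hat D+C\gamma(\alpha\hat E+1/\beta).\tag{4.18}$$

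By (4.7), we may decrease $c$ so that $c\gamma\le1$.

**Step 6: invariance of (4.3).** Suppose that (4.3) holds at iterations $0,\dots,k-1$, and put $t_k=\sum_{j<k}\gamma_j$. Step 3 gives $z^k=0$. From (4.17),

$$\hat V_k\le\max\{\hat V_0,C/\beta\}\le2Ks^2,\qquad\sum_{j<k}\gamma_j\hat D_j\lesssim s^2+t_k/\beta.\tag{4.19}$$

The first inequality gives the last condition in (4.3).

The eigenvalues of $I-\gamma S^{-1}$ lie in $[1/2,1]$. The largest belongs to $a$ and exceeds the others by at least $c\gamma/s^2$. Relative to $\|\xi\|$, the last term of (4.9) has size $O(\gamma s^{-3}\sqrt{\hat D})$, which is $O(1/s)$ by (4.6). Hence

$$\tau(\xi^+)\le(1-c\gamma/s^2)\tau(\xi)+C\gamma s^{-3}(1+\hat D).$$

For a large constant $C_1$, (4.17) shows that $\Theta=\tau(\xi)+C_1s^{-3}\hat V$ satisfies

$$\Theta^+\le(1-c\gamma/s^2)\Theta+C\gamma s^{-3}.$$

Thus $\tau(\xi^k)\le\max\{\Theta_0,C/s\}\le\rho/2+O(1/s)\le\rho$.

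Multiplying (4.9) by $S$ shows similarly that each increment of $\log\|S\xi\|$ lies in $[-C\gamma/s^2,-c\gamma/s^2]$, up to an error $O(\gamma s^{-3}(1+\hat D))$. Summing and using (4.19), we get

$$-\frac{Ct_k}{s^2}-\frac Cs\le\log\frac{\|S\xi^k\|}{\|S\xi^0\|}\le-\frac{ct_k}{s^2}+\frac Cs.\tag{4.20}$$

Since $\|S\xi^0\|\le\lambda_2/3+O(s^{-2})$, this gives the remaining condition in (4.3). The induction is complete.

**Step 7: control of every late iterate.** By (4.7), $t_k\to\infty$. Hence (4.17) gives $\hat E\lesssim1/\beta$ from some index $k_0$ on. For $k\ge k_0$, we claim that

$$\hat U\lesssim\hat D/\beta+1/\beta^2,\qquad\hat D\lesssim\beta\hat U+\alpha/\beta,\qquad\gamma\lesssim\hat D.\tag{4.21}$$

The first estimate is (4.13), because $\sqrt\beta\lesssim s$. The second follows from (4.11), (4.16) and $|\langle Pd_u,e_u\rangle|\lesssim\sqrt{\beta DU}$. For the third, (4.7) and (4.8) give

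$$\|\xi\|\le\|d_v\|+C(\|d\|+\sqrt E)/s.$$

Thus $\|\xi\|\lesssim\|d\|$, and the last inequality in (4.7) applies.

Fix a large constant $C_2$ and distinguish two cases.

- If $\hat D\ge C_2\alpha/\beta$, then (4.18) gives $\hat U^+\le\hat U-c\gamma\alpha/\beta$.
- If $\hat D<C_2\alpha/\beta$, then (4.21) gives $\hat U\lesssim\alpha/\beta^2$ and $\gamma\lesssim\alpha/\beta$. By (4.18), $\hat U^+\lesssim\alpha^2/\beta^2$.

The first case cannot last forever, since $t_k\to\infty$, and it never increases $\hat U$. Therefore $\hat U\lesssim\alpha^2/\beta^2$ for all large $k$. We also have $\hat U\le\hat E\lesssim1/\beta$. The geometric mean of these bounds gives $\hat U\lesssim\alpha\beta^{-3/2}$, and then (4.21) gives $\hat D\lesssim\alpha\beta^{-1/2}$.

By (4.8) and $Hx-\xi=He_x$, for all large $k$,

$$\|H\bar x^k-\xi^k\|+\|Hx^k-\xi^k\|\lesssim\beta^{-1/4}\|\xi^k\|.\tag{4.22}$$

For large $\beta_0$, (4.1) places both $H\bar x^k$ and $Hx^k$ in $\mathcal K$. Lemmas 3 and 1 now prove (ii).

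**Step 8: the rate.** By Cauchy–Schwarz, (4.21) and (4.19),

$$(t_k-t_{k_0})^2\le k\sum_{k_0\le j<k}\gamma_j^2\lesssim k(s^2+t_k/\beta).$$

Since $t_k\to\infty$, this gives $\limsup t_k/k\lesssim1/\beta$. By (4.7), $t_k/k\gtrsim1/\max\{\alpha,\beta\}$. Combining these bounds with (4.20) and (4.22) proves (iii). □

**Remark 1.** The recursion for $\Theta$ gives $\limsup\tau(\xi^k)\lesssim1/s$. By (4.22), the direction of $H\bar x^k$ is eventually within $O(\beta^{-1/4})$ of $a$. The spurious coefficients thus follow the first principal component of the design.

## 5. Identification from both thresholding steps

In this section, we show what can be identified for generic data. The vector $\bar x^k$ proposes groups, while $\bar z^k$ proposes zero coefficients. Call a group of $\bar x^k$ *discarded* if $\bar z^k_j=0$ for at least one of its leaves $j$, and *retained* otherwise.

Tibshirani and Taylor [15] showed that, for almost every response, the fitted subspace of a generalized lasso does not depend on the optimal subgradient used to define it. The next theorem is an algorithmic form of their idea. We include it to mark the limit of Theorem 1.

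**Theorem 2.** *Suppose that $\Sigma$ is positive definite, and let $\xi^*$ be the common value of $Hx$ at the solutions of (1.1). For every $y$ outside a finite union of affine hyperplanes, the following holds. If $\{\bar w^k\}$ is bounded and $d^k\in T(\bar w^k)$ tends to zero, then for all large $k$ the retained groups are exactly the level sets of $\xi^*$ at its nonzero values.*

The assumption on the sequence holds for Algorithms 1 and 2, with any admissible parameters and starting point, by [3, Theorems 1 and 3].

*Proof.* Consider a pair of sign patterns of $(\bar x^k,\bar z^k)$ that occurs infinitely often. Let $\mathcal M$ be the space of vectors that are constant on its retained groups and zero on its discarded groups.

Take a cluster point $w$ along these indices. The graph of $T$ is closed, so $0\in T(w)$ and $z=Hx=\xi^*$. The supports of $x$ and $z$ are contained in those of the patterns, and Lemma 1 gives $\xi^*\in\mathcal M$.

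Put $g=-(X^Tu+v)$. The inclusion $0\in T(w)$ gives $\eta-\Sigma\xi^*=g+v$. Passing to the limit in the subgradient relations shows that the sign patterns determine $(H^Tg)_i$ for $i\in\mathcal S(\bar x^k)$ and $v_j$ for $\bar z^k_j\ne0$. By Lemma 1, they therefore determine the restriction $\ell$ of $\langle g+v,\cdot\rangle$ to $\mathcal M$. Hence

$$\xi^*\in\mathcal M,\qquad\langle\eta-\Sigma\xi^*,\xi\rangle=\ell(\xi)\quad(\xi\in\mathcal M),\tag{5.1}$$

where $(\mathcal M,\ell)$ belongs to a finite list that does not depend on $y$.

For each pair in the list, (5.1) defines an affine map from $y\in\mathbb R^n$ onto $\mathcal M$. The value on a retained group vanishes, or the values on two retained groups agree, only when $y$ lies in one of finitely many hyperplanes. Exclude all these hyperplanes. Every pattern that occurs infinitely often then has the asserted property, and after finitely many iterations no other pattern occurs. □

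Under these assumptions, late thresholded iterates can misgroup only features whose optimal coefficient is zero. Theorem 1 is the extreme case: all $m$ optimal coefficients vanish, and $\bar x^k$ keeps every feature in a group of its own. The joint rule corrects this, because $\bar z^k=0$ there.

## 6. Conclusions

In this article, we have shown that the convergence theorems of [3] cannot be strengthened to finite support identification by the thresholded coefficients, even for generic data with a unique, nondegenerate solution. For centered designs of full column rank, generic identification is recovered by combining the two thresholding steps.

The lower bound requires a design of sufficiently large scale, with a threshold that depends on the sample size and the other fixed data. It makes no claim about standardized designs or about the data set used in [3], and it does not cover the dual-first variant or the absolute-loss model considered there. Determining the smallest scale at which the failure occurs remains open.
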